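\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\SP}{(\mathcal{SP}^a)}
\newcommand{\VP}{(\mathcal{VP}^a_p)}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\diam}{diam}
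\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\wargmin}{wargmin}

\title{Vectorization of Nonconvex Set Optimization Problems\\ Is Generically Exact Almost Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vectorization scheme of Eichfelder, Quintana and Rockt\"aschel replaces a set optimization problem in $n$ variables by a multiobjective problem with $p$ slack vectors. Its exactness has been known under finiteness or convexity assumptions. We prove that, for every Lipschitz problem and almost every linear tilt of its objective, the scheme finds almost every weakly minimal solution exactly. The mean volume of the missed solutions is at most of order $p^{-2/(n+1)}$, up to a logarithmic factor. For weakly convex problems the order is $p^{-2}$ in every dimension. Both exponents are optimal, and neither bound involves the dimension of the image space. We also show that the conclusion fails for H\"older continuous mappings, and that full exactness fails on an open set of smooth problems.
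\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 90C29, 90C26, 90C31, 49J53}

\section{Introduction}

A set optimization problem assigns a set of outcome vectors to each decision and asks for the decisions whose sets cannot be improved, see \cite{KTZ}. One comparison of two sets may involve infinitely many inequalities. Multiobjective solvers can handle only finitely many. It is therefore a basic question how much of the solution set survives the passage to finitely many objectives.

\paragraph{Literature Review.}
For convex image sets, Jahn \cite{Jahn} described the set relations by infinitely many linear scalarizations, and Eichfelder and Rockt\"aschel \cite{ER} discretized this description. Eichfelder, Quintana and Rockt\"aschel \cite{EQR} removed the convexity requirement for the lower set less relation. Their $p$-th subproblem minimizes $p$ points of the image set simultaneously. Its solutions always solve the set problem. In the other direction, they showed that each solution of the set problem is an $\varepsilon$-solution of some subproblem, but need not be an exact solution of any.

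If one subproblem yields all weakly minimal solutions, the problem is said to have the weakly minimal finite dimensional vectorization property (wFDVP). In \cite{EQR} this is proved for finite feasible sets, for images with boundedly many minimal points, for polytopes with boundedly many vertices, and for convex graphs. That paper asks whether the class of exactly vectorizable problems is large. As a partial answer it proves that (wFDVP) is dense for the uniform Hausdorff metric, by replacing each image with a finite set. The scheme was later carried over to robust multiobjective optimization \cite{EQ}, and exactness results for it and for the scheme of \cite{ER} were developed in parallel in \cite{EGQR}. We know of no earlier result that bounds the set of missed solutions for general nonconvex problems.

\paragraph{Contributions.}
We replace the objective mapping $F$ by $F(x)-(a^\top x)e$, where $e$ is an interior point of the ordering cone and $a$ is uniformly distributed in a ball of arbitrarily small radius $\sigma$. This tilt only translates the image sets. Let $D$ be the diameter of the feasible set in $\R^n$, and let $C$ denote a constant depending only on $n$.
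\begin{itemize}
\item \emph{Exactness almost everywhere.} If $F$ is $L$-Lipschitz, the expected volume of the weakly minimal solutions that are not exact minimal solutions of the $p$-th subproblem is at most
\[
CD^n\left(\kappa^n\,\frac{\log^2p}{p}\right)^{2/(n+1)},\qquad \kappa=\max\{1,L/\sigma\}.
\]
No convexity or smoothness is assumed (Theorem \ref{thm:lip}). In particular, for almost every tilt, the scheme as a whole misses only a null set.

\item \emph{An exponent independent of the dimension.} If $F$ is $L$-weakly convex, the bound is
\[
CD^n\kappa^n p^{-2},\qquad \kappa=\max\{1,LD/\sigma\}
\]
(Theorem \ref{thm:wc}).

\item \emph{Sharpness.} Apart from the logarithm, both bounds are optimal in $p$ and $\kappa$ (Theorem \ref{thm:lower}). The tilt cannot be omitted, and Lipschitz continuity cannot be weakened to H\"older continuity. Moreover, (wFDVP) fails on a $C^2$-open set of smooth problems, so an exceptional set of solutions has to be allowed.
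\end{itemize}

Linear tilts are a standard way to express genericity \cite{DIL}, and averaging over a small perturbation is the viewpoint of smoothed analysis \cite{ST}. Our proofs rest on two estimates. The first bounds the number of directions in which a solution is nearly dominated. Its background is the cap covering technique of B\'ar\'any and Larman \cite{BL}, where the exponent $2/(n+1)$ also occurs, and the pairing of caps with polar caps in \cite{AFM}. The second shows that, at most points, boundedly many members of a family of Lipschitz functions nearly realize the largest increment at all scales at once. It is related to metric differentiation by means of countably many coordinate functions \cite{AK} and to quantitative metric differentiation \cite{AS}. The latter counts exceptional scales, whereas we have to count functions.

\paragraph{Organization.}
Section \ref{sec:pre} fixes the setting. Section \ref{sec:cert} expresses exactness through finite certificates and analyzes the tilt. The main theorems are proved in Section \ref{sec:main}, and their sharpness in Section \ref{sec:sharp}. Section \ref{sec:con} contains closing remarks.

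\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball, $|Y|$ for cardinality, and $\vol$ for Lebesgue outer measure. The space $\R^0$ is one point of volume one. The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line.

\begin{Assumption}
The set $\Omega\subseteq\R^n$ is compact with diameter $D>0$. The mapping $F:\Omega\rightrightarrows\R^m$ has nonempty compact values and is continuous for the Hausdorff distance. The cone $K\subseteq\R^m$ is closed, convex, pointed and solid, and $e\in\Int K$.
\end{Assumption}

Thus $T:=\bigcup_{x\in\Omega}F(x)$ is compact. For $A,B\subseteq\R^m$, the relations $A\preceq^\ell_KB$ and $A\prec^\ell_KB$ mean $B\subseteq A+K$ and $B\subseteq A+\Int K$, respectively. For $a\in\R^n$ put $F_a(x):=F(x)-(a^\top x)e$ and consider
\begin{equation}\tag{$\mathcal{SP}^a$}
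\preceq^\ell_K\text{-}\min_x\ F_a(x)\quad\text{s.t.}\quad x\in\Omega .
\end{equation}

\begin{Definition}[\cite{EQR}]
A point $\bar x\in\Omega$ belongs to
\begin{enumerate}
\item $\wargmin\SP$ if no $x\in\Omega$ satisfies $F_a(x)\prec^\ell_KF_a(\bar x)$;
\item $\argmin^{\rm II}\SP$ if no $x\in\Omega$ satisfies $F_a(\bar x)\subseteq F_a(x)+(K\setminus\{0\})$;
\item $\argmin^{\rm I}\SP$ if, for $x\in\Omega$, $F_a(x)\preceq^\ell_KF_a(\bar x)$ implies $F_a(\bar x)\preceq^\ell_KF_a(x)$.
\end{enumerate}
These are the weakly minimal, type-two minimal and type-one minimal solutions.
\end{Definition}

Each of the three sets contains the next. For $p\in\N$, the vectorization of \cite{EQR} is
\begin{equation}\tag{$\mathcal{VP}^a_p$}
\min_{x,y^1,\dots,y^p}\ (y^1,\dots,y^p)\quad\text{s.t.}\quad y^1,\dots,y^p\in F_a(x),\ x\in\Omega .
\end{equation}
A feasible point is weakly minimal (minimal) if no feasible point lowers its objective vector by an element of $\Int K^p$ (of $K^p\setminus\{0\}$). The projections of these solution sets onto $\R^n$ are denoted by $\wargmin_x\VP$ and $\argmin_x\VP$. By \cite[Proposition 3.2]{EQR},
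\begin{equation}\label{eq:incl}
\wargmin_x\VP\subseteq\wargmin\SP,\qquad \argmin_x\VP\subseteq\argmin^{\rm II}\SP .
\end{equation}
Property (wFDVP) means that the first inclusion is an equality for some $p$.

The Tammer functional $\psi_e(v):=\min\{t\mid te-v\in K\}$ is finite and sublinear. Hence
\[
\varphi(x,y):=\min\{t\in\R\mid y+te\in F(x)+K\}=\min_{z\in F(x)}\psi_e(z-y)
\]
is continuous on $\Omega\times\R^m$. The point $y+te$ lies in $F(x)+K$ exactly when $\varphi(x,y)\le t$, and in $F(x)+\Int K$ exactly when $\varphi(x,y)<t$.

\begin{Definition}
The mapping $F$ is \emph{$L$-Lipschitz} if $\varphi(\cdot,y)$ is $L$-Lipschitz on $\Omega$ for all $y\in T$. It is \emph{$L$-weakly convex} if $\Omega$ is convex and $\varphi(\cdot,y)+\frac L2\|\cdot\|^2$ is convex on $\Omega$ for all $y\in T$.
\end{Definition}

Every mapping that is Lipschitz for the Hausdorff distance is $L$-Lipschitz for some $L$. This covers $F(x)=\{f(x,u)\mid u\in U\}$ with $U$ compact and $f$ locally Lipschitz. Mappings with convex graph are $0$-weakly convex. If the sets $F(x)+K$ are convex, separation gives
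\[
\varphi(x,y)=\max\Big\{\min_{z\in F(x)}v^\top(z-y)\ \Big|\ v\in K^*,\ v^\top e=1\Big\},
\]
where $K^*$ is the dual cone. So, on convex $\Omega$, every mapping $F(x)=z(x)+A(x)\B$ with $C^2$ data and invertible $A(x)$ is weakly convex. Section \ref{sec:sharp} gives weakly convex mappings with nonconvex images.

\section{Certificates and Linear Tilts}\label{sec:cert}

We first describe both problems by scalar inequalities. For nonempty compact $Y\subseteq T$ let
\[
g_Y(\bar x,x):=\max_{y\in Y}\big(\varphi(x,y)-\varphi(\bar x,y)\big),\qquad g:=g_T .
\]

\begin{Lemma}\label{lem:crit}
Let $\bar x\in\Omega$, $a\in\R^n$ and $p\in\N$.
\begin{enumerate}
\item $F_a(x)\prec^\ell_KF_a(\bar x)$ if and only if $g(\bar x,x)<a^\top(x-\bar x)$.
\item $\bar x\in\wargmin_x\VP$ if and only if some $Y\subseteq T$ with $1\le|Y|\le p$ satisfies $g_Y(\bar x,x)\ge a^\top(x-\bar x)$ for all $x\in\Omega$.
\item If the inequality in (ii) is strict for all $x\ne\bar x$, then $\bar x$ belongs to $\argmin_x\VP$ and to $\argmin^{\rm I}\SP$.
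\end{enumerate}
\end{Lemma}

\begin{proof}
Let $z\in F(\bar x)$. The point $z-(a^\top\bar x)e$ of $F_a(\bar x)$ lies in $F_a(x)+K$ exactly when $\varphi(x,z)\le a^\top(x-\bar x)$. It lies in $F_a(x)+\Int K$ exactly when this inequality is strict. Since $\varphi(\bar x,z)\le0$, we have
\[
\varphi(x,z)\le\varphi(x,z)-\varphi(\bar x,z)\quad\text{for all }x\in\Omega.
\]
Conversely, let $y\in T$. By compactness, $F(\bar x)$ has a $K$-minimal element $z(y)$ with $y+\varphi(\bar x,y)e\in z(y)+K$. Therefore
\[
\varphi(x,z(y))\ge\varphi(x,y)-\varphi(\bar x,y)\quad\text{for all }x\in\Omega.
\]
These inequalities give $g(\bar x,x)=\max_{z\in F(\bar x)}\varphi(x,z)$, and they prove (i) and (ii).

For (iii), use the slack vectors $z(y)-(a^\top\bar x)e$, $y\in Y$, with repetitions if necessary. For $x\ne\bar x$, one of them lies outside $F_a(x)+K$. For $x=\bar x$, none can be improved because each $z(y)$ is minimal. Both assertions follow.
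\end{proof}

By (i), a weakly minimal solution $\bar x$ for a tilt $a\in\sigma\B$ satisfies $g(\bar x,\cdot)\ge-\sigma D$. It is thus $\sigma D$-weakly minimal for the original problem: no $x$ satisfies $F(x)\prec^\ell_KF(\bar x)-\sigma De$.

\begin{Definition}
Given $\bar x$ and $a$, a finite set $Y\subseteq T$ \emph{certifies} $Q\subseteq\Omega$ if
\[
g_Y(\bar x,x)>a^\top(x-\bar x)\quad\text{for all }x\in Q\setminus\{\bar x\}.
\]
We denote by $M_p(a)$ the set of those $\bar x\in\wargmin\SP$ for which $\Omega$ cannot be certified by at most $p$ points.
\end{Definition}

The sets $M_p(a)$ decrease with $p$, and Lemma \ref{lem:crit} gives
\begin{equation}\label{eq:gap}
\wargmin\SP\setminus\argmin_x\VP\subseteq M_p(a).
\end{equation}
So $M_p(a)$ contains the gap in each inclusion of \eqref{eq:incl}. The set $\{(\bar x,a)\mid\bar x\in M_p(a)\}$ is a closed set minus a projection of a Borel set. It is therefore Lebesgue measurable, and Fubini's theorem applies to it.

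Replacing $x$ by $x/D$, $a$ by $a/\sigma$ and $e$ by $\sigma De$ preserves the tilted problems and divides $\varphi$ by $\sigma D$. A Lipschitz constant $L$ becomes $L/\sigma$, and a weak convexity constant $L$ becomes $LD/\sigma$. In the rest of this section we take $D=\sigma=1$ and put $d:=n-1$.

Fix a point $\bar x$ that is weakly minimal for at least one tilt. The set $\Omega$ is the union of the $2n$ \emph{sectors}
\[
\{x\in\Omega\mid\pm(x_i-\bar x_i)=\|x-\bar x\|_\infty\},
\]
and we certify them separately. Sectors equal to $\{\bar x\}$ are discarded. After permuting and reflecting coordinates, the points $x\neq\bar x$ of a given sector have the form
\[
x=\bar x+t(u,1),\qquad 0<t\le1,\quad u\in[-1,1]^d.
\]
With $\inf\emptyset=+\infty$, define
\begin{align*}
G(u)&:=\inf\{g(\bar x,\bar x+t(u,1))/t\mid t>0,\ \bar x+t(u,1)\in\Omega\},\\
\mu(b)&:=\inf\{G(u)-b^\top u\mid u\in[-1,1]^d\},\qquad b\in\R^d.
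\end{align*}
The function $G$ is bounded below and finite somewhere. Hence $\mu$ is finite and concave, and so continuous. Put $Z_0(b):=[-1,1]^d$ and
\[
Z_k(b):=\{u\in[-1,1]^d\mid G(u)-b^\top u\le\mu(b)+4^{-k}\},\qquad k\ge1.
\]
Let $\mathcal Q_k$ be the subdivision of $[-1,1]^d$ into closed cubes of side $2^{-k}$, and let $N_k(b)$ be the number of these cubes that meet $Z_k(b)$. Then $N_k(b)\ge1$ and $N_0(b)=2^d$.

The next lemma controls the squares of these numbers at all scales simultaneously. It requires no regularity of $G$.

\begin{Lemma}\label{lem:select}
Every set $\mathcal P\subseteq[-1,1]^d\times\{1,2,\dots\}$ contains an at most countable family $(b_i,k_i)$ for which there are compact sets $E_i\subseteq\R^d$ such that
\begin{enumerate}
\item for each $(b,k)\in\mathcal P$ there is $i$ with $b\in E_i$ and $k_i\le k$;
\item $\sum_iN_{k_i}(b_i)^2\vol E_i\le C$.
\end{enumerate}
\end{Lemma}

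\begin{proof}
Assume $\mathcal P\ne\emptyset$. If $d=0$, take one pair with least $k$. Let $d\ge1$. For $(b,k)\in\mathcal P$ and $r=2^{-k}$, consider the convex body
\[
W(b,k):=b+\cl\conv Z_k(b)+[-r,r]^d\subseteq[-3,3]^d .
\]
Its volume is at least $N_k(b)r^d$.

Suppose that $k'\ge k$, $u\in Z_k(b)$ and $u'\in Z_{k'}(b')$. Adding the inequalities
\[
G(u)-b^\top u\le G(u')-b^\top u'+r^2,\qquad G(u')-b'^\top u'\le G(u)-b'^\top u+r^2
\]
gives $(b-b')^\top(u-u')\ge-2r^2$. This extends to the closed convex hulls. Thus, for $w\in W(b,k)$ and $w'\in W(b',k')$,
\begin{equation}\label{eq:mono}
(b-b')^\top(w-w')\ge\|b-b'\|^2-2\sqrt d\,r\|b-b'\|-2r^2\ge-(d+2)r^2 .
\end{equation}

By John's theorem, $W(b,k)$ contains an ellipsoid $z+\mathcal E$, with $\mathcal E$ centered at the origin, such that
\begin{equation}\label{eq:john}
\vol\mathcal E\ge d^{-d}N_k(b)r^d.
\end{equation}
Call $z+\frac12\mathcal E$ the core of $(b,k)$. For $k=1,2,\dots$ in turn, select a maximal family of pairs with second entry $k$ whose cores are disjoint from each other and from all cores selected earlier. Each step is finite by \eqref{eq:john}. Denote the selected pairs by $(b_i,k_i)$, their centered ellipsoids by $\mathcal E_i$, and put $r_i=2^{-k_i}$. Disjointness gives $\sum_i\vol\mathcal E_i\le12^d$.

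The core of any $(b,k)\in\mathcal P$ meets a selected core with $k_i\le k$, say at $w$. Then $w\in W(b,k)$ and $w+\frac12\mathcal E_i\subseteq W(b_i,k_i)$. By \eqref{eq:mono}, we have $(b-b_i)^\top v\le2(d+2)r_i^2$ for every $v\in\mathcal E_i$. In terms of the polar ellipsoid, this says
\[
b\in E_i:=b_i+2(d+2)r_i^2\,\mathcal E_i^\circ ,
\]
which proves (i). The product $\vol\mathcal E_i\cdot\vol\mathcal E_i^\circ$ depends only on $d$. Hence \eqref{eq:john} gives $N_{k_i}(b_i)^2\vol E_i\le C\vol\mathcal E_i$, and (ii) follows.
\end{proof}

Now let $a=(b,a_n)\in\B$ be a tilt for which $\bar x$ is weakly minimal. Define the \emph{depth} of the sector and the \emph{margin} at $x=\bar x+t(u,1)$ by
\[
\delta:=\min\{1,\mu(b)-a_n\}\ge0,\qquad \theta(x):=\frac{g(\bar x,x)-a^\top(x-\bar x)}t .
\]
If $\delta>0$, let $J\ge0$ be the integer with $4^{-J-1}<\delta\le4^{-J}$. Since $\theta(x)\ge G(u)-b^\top u-a_n$, we have, for every $k\ge0$,
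\begin{equation}\label{eq:margin}
\theta(x)\ge\delta,\qquad\text{and}\qquad\theta(x)\le4^{-k}\ \Longrightarrow\ u\in Z_k(b)\text{ and }k\le J .
\end{equation}
The sizes of our certificates will be bounded in terms of
\[
R_\beta=R_\beta(b,\delta):=\sum_{k=0}^J(1+J-k)\,2^{\beta k}N_k(b).
\]

\begin{Proposition}\label{prop:tail}
Let $\bar x\in\Omega$, $\beta\ge1$ and $\lambda>0$. The tilts $a\in\B$ for which $\bar x$ is weakly minimal and some sector has $\delta=0$ or $R_\beta>\lambda$ form a set of volume at most $C\lambda^{-2/\beta}$.
\end{Proposition}

\begin{proof}
It suffices to treat one sector and $\lambda>2^d$. The tilts with $\delta=0$ lie on the graph of $\mu$, which is a null set. Those with $\delta=1$ have $R_\beta=2^d<\lambda$. The map $(b,a_n)\mapsto(b,\mu(b)-a_n)$ preserves volume. So we have to bound the volume of the pairs $(b,\delta)\in[-1,1]^d\times(0,1]$ with $R_\beta(b,\delta)>\lambda$.

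For $\tau>0$ let
\begin{align*}
\mathcal P_\tau&:=\{(b,k)\mid b\in[-1,1]^d,\ k\ge0,\ 2^{\beta k}N_k(b)\ge\tau\},\\
A_\tau&:=\{(b,\delta)\mid0<\delta\le4^{-k}\text{ for some }k\text{ with }(b,k)\in\mathcal P_\tau\}.
\end{align*}
We claim that $\vol A_\tau\le C\tau^{-2/\beta}$. This is clear for $\tau\le2^d$. Otherwise all pairs in $\mathcal P_\tau$ have $k\ge1$, and Lemma \ref{lem:select} applies. The function $\Phi:=\sum_iN_{k_i}(b_i)^2\mathbf 1_{E_i}$ has integral at most $C$. If $(b,\delta)\in A_\tau$, then for some $i$ with $b\in E_i$,
\[
\delta\le4^{-k_i}\le\big(N_{k_i}(b_i)/\tau\big)^{2/\beta}\le\tau^{-2/\beta}\Phi(b).
\]
The last step uses $N_{k_i}(b_i)\ge1$ and $\beta\ge1$. Integration over $b$ proves the claim.

Put $\tau_j:=\lambda/(2(1+j)^3)$, so that $\sum_{j\ge0}(1+j)\tau_j<\lambda$. If $R_\beta(b,\delta)>\lambda$, some $k\le J$ satisfies $2^{\beta k}N_k(b)\ge\tau_j$ with $j=J-k$. As $4^j\delta\le4^{-k}$, we get $(b,4^j\delta)\in A_{\tau_j}$. The volume in question is therefore at most
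\[
\sum_{j\ge0}4^{-j}\vol A_{\tau_j}\le C\lambda^{-2/\beta}\sum_{j\ge0}4^{-j}(1+j)^6\le C\lambda^{-2/\beta}.\qedhere
\]
\end{proof}

\section{Almost Everywhere Exact Vectorization}\label{sec:main}

A certificate has to exclude competitors arbitrarily close to $\bar x$. For a Lipschitz mapping, each scale might require new points of $T$. We first show that, along a line, this is exponentially rare.

\begin{Lemma}\label{lem:line}
Let $f:\R\times T\to\R$ be continuous and $1$-Lipschitz in its first argument. Put $h_Y(s,s'):=\max_{y\in Y}(f(s',y)-f(s,y))$ and $h:=h_T$. Let $\eta=2^{-\ell}$ with an integer $\ell\ge1$, and let $q\ge1$. For every $s\in[0,1]$ outside a set of measure at most $12\exp(-q)$, there is $Y\subseteq T$ with $|Y|\le28q\ell/\eta$ and
\[
h_Y(s,s+t)\ge h(s,s+t)-36\eta t\qquad\text{for all }t\in[0,1].
\]
\end{Lemma}

\begin{proof}
Note that $h$ satisfies the triangle inequality. Let $I_0$ be one of the intervals $[0,3]$ and $[-1,2]$, with normalized Lebesgue measure. Let $\mathcal F_k$ be generated by its subdivision into $2^k$ equal intervals. We discard the countably many endpoints as values of $s$, and write $I_k(s)$ for the closed interval of generation $k$ that contains $s$.

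\emph{Step 1: a cost with an exponential tail.}
Let $m_k^y(s)$ be the difference quotient of $f(\cdot,y)$ between the endpoints of $I_k(s)$. For each $y$, this is a martingale with values in $[-1,1]$. So $m_k:=\max_{y\in T}m_k^y$ is a submartingale, and
\[
\Delta_k:=\E[m_{k+\ell}\mid\mathcal F_k]-m_k\ge0 .
\]
Telescoping gives $\E[\sum_{k\ge j}\Delta_k\mid\mathcal F_j]\le2\ell$ for every $j$.

We choose points $y_k\in T$ that depend only on $I_k(s)$. Let $y_0$ maximize $m_0^y$. For $k\ge1$, keep $y_k=y_{k-1}$ if $m_k^{y_{k-1}}\ge m_k-\eta$. Otherwise switch to a maximizer of $m_k^y$. Let $\xi_k$ be the indicator of a switch, with $\xi_0=1$, and put $X_k:=m_k^{y_k}$. Then $X_k\ge m_k-\eta$ and $X_k\ge m_k^{y_{k-1}}+\eta\xi_k$. The second inequality implies
\[
\E[X_k\mid\mathcal F_{k-1}]\ge X_{k-1}+\eta\,\E[\xi_k\mid\mathcal F_{k-1}].
\]
Since $|X_k|\le1$, we obtain $\E[\sum_{k\ge j}\xi_k\mid\mathcal F_j]\le1+2/\eta$. The nonnegative adapted sequence $c_k:=\xi_k+2\Delta_k/\eta$ therefore satisfies
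\[
\E\Big[\sum_{k\ge j}c_k\ \Big|\ \mathcal F_j\Big]\le B:=7\ell/\eta\qquad\text{for all }j.
\]
We apply the classical energy argument \cite{Garsia} to $\Sigma:=\sum_kc_k$. We have $\Sigma^r\le r!\sum_{k_1\le\dots\le k_r}c_{k_1}\cdots c_{k_r}$. Conditioning successively, starting with the last index, yields $\E\Sigma^r\le r!B^r$. Hence $\E\exp(\Sigma/(2B))\le2$, and
\begin{equation}\label{eq:cost}
\Sigma\le14q\ell/\eta\quad\text{outside a set of Lebesgue measure at most }6\exp(-q).
\end{equation}

\emph{Step 2: one interval.}
Fix $s$ and $k$, and let $w$ be the length of $I_k(s)$. Divide this interval by points $z_0<\dots<z_{2^\ell}$ with spacing $\eta w$, and put $h_r:=h(z_r,z_{r+1})$. Then
\[
\sum_rh_r=w(m_k+\Delta_k),\qquad h(z_0,z_{2^\ell})=wm_k.
\]
Let $z_i$ be the last division point not exceeding $s$. We construct $Y_k\subseteq T$ with
\begin{equation}\label{eq:grid}
h_{Y_k}(z_i,z_j)\ge h(z_i,z_j)-2\eta w\qquad\text{for all }j\ge i.
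\end{equation}

Suppose that $\Delta_k\le\eta$. The nonnegative numbers $h_r-(f(z_{r+1},y_k)-f(z_r,y_k))$ have sum $w(m_k+\Delta_k-X_k)\le2\eta w$. Summing over $i\le r<j$ and using the triangle inequality proves \eqref{eq:grid} for $Y_k=\{y_k\}$.

Suppose that $\Delta_k>\eta$. For $j\ge i$ put $\rho(j):=\sum_{i\le r<j}h_r-h(z_i,z_j)$. By the triangle inequality, $\rho$ is nondecreasing with values in $[0,w\Delta_k]$. Group the indices $j$ by the value of $\lfloor\rho(j)/(\eta w)\rfloor$. There are at most $1+\Delta_k/\eta\le2\Delta_k/\eta$ groups. For the last index $j'$ of each group, put into $Y_k$ a point $y$ that attains $h(z_i,z_{j'})$. Every $j$ in that group satisfies
\[
f(z_j,y)-f(z_i,y)\ge h(z_i,z_{j'})-\sum_{j\le r<j'}h_r=h(z_i,z_j)-\big(\rho(j')-\rho(j)\big),
\]
and \eqref{eq:grid} follows again.

Rounding both arguments down to division points changes each of $h$ and $h_{Y_k}$ by at most $2\eta w$. Thus
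\begin{equation}\label{eq:round}
h_{Y_k}(s,s')\ge h(s,s')-6\eta w\qquad\text{for all }s'\in I_k(s),\ s'\ge s.
\end{equation}
The sequence $(y_k)$ takes at most $\sum_k\xi_k$ values, so $|\bigcup_kY_k|\le\Sigma(s)$.

\emph{Step 3: all intervals.}
Let $Y$ be the union of the sets $Y_k$ over all $k$ and both choices of $I_0$. By \eqref{eq:cost}, it has the required size outside a set of measure at most $12\exp(-q)$. We finish with the usual one-third trick. Given $t\in(0,1]$, choose $k$ with $2^{-k-1}<t\le2^{-k}$. Since $3$ does not divide $2^k$, the two grids of generation $k$ are at distance at least $2^{-k}$ from each other. One of them therefore misses $(s,s+t)$. For that grid, $s+t\in I_k(s)$ and $w=3\cdot2^{-k}<6t$. Now \eqref{eq:round} gives the assertion.
\end{proof}

Combining this lemma with Proposition \ref{prop:tail} gives our main result. By \eqref{eq:gap}, it bounds the volume of the weakly minimal solutions that $\VP$ fails to deliver as exact minimal solutions.

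\begin{Theorem}\label{thm:lip}
Let $F$ be $L$-Lipschitz, let $a$ be uniformly distributed in $\sigma\B$ with $\sigma>0$, and put $\kappa:=\max\{1,L/\sigma\}$. Then, for every $p\ge2$,
\[
\E\vol M_p(a)\le CD^n\left(\frac{\kappa^n\log^2p}{p}\right)^{2/(n+1)} .
\]
\end{Theorem}

\begin{proof}
We may assume that $D=\sigma=1$, $L=\kappa$ and $\Omega\subseteq[0,1]^n$. We may also assume $\kappa^n\le p$, since otherwise the bound is trivial. Extend $\varphi$ to $\R^n\times T$ by the formula $\min_{z\in\Omega}(\varphi(z,y)+\kappa\|x-z\|)$. The extension is continuous and $\kappa$-Lipschitz in $x$, and we use it to extend $g$ and $g_Y$. We describe the construction for one sector; it is carried out for all $2n$.

For each $k\ge0$ with $4^k\le p$, let $\eta_k$ be the largest power of two with
\[
37\sqrt n\,\kappa\eta_k\le4^{-k-1}.
\]
Then $\eta_k\le2^{-k-1}$ and $\eta_k^{-1}\le C\kappa4^k\le Cp^2$. Subdivide $[-1,1]^d$ into cubes of side $\eta_k$, and let $V_k$ be the set of their centers. There are at most $Cp^{2n}$ pairs $(k,v)$ with $v\in V_k$.

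For such a pair, write $\bar x\in[0,1]^n$ as $(w,0)+s(v,1)$ with $w\in[-1,2]^d$ and $s\in[0,1]$. This change of variables has determinant one. For each $w$, apply Lemma \ref{lem:line} to
\[
f(s,y):=\frac{\varphi((w,0)+s(v,1),y)}{\kappa\sqrt n},\qquad\eta=\eta_k,\qquad q=(2n+1)\log p .
\]
By Fubini's theorem, all $\bar x$ outside a set of volume $Cp^{-2n-1}$ admit a set $Y_{k,v}\subseteq T$ with
\begin{equation}\label{eq:regular}
|Y_{k,v}|\le C\eta_k^{-1}\log^2p,\qquad
(g-g_{Y_{k,v}})(\bar x,\bar x+t(v,1))\le36\sqrt n\,\kappa\eta_kt
\end{equation}
for all $t\in[0,1]$. The set of these $\bar x$ is measurable, being closed by compactness of $T$. Call $\bar x$ regular if it has this property for all pairs $(k,v)$ and all sectors. The remaining points have volume at most $C/p$. Regularity does not depend on the tilt.

Let $\bar x\in\Omega$ be regular and weakly minimal for $a=(b,a_n)\in\B$. Suppose that the sector has $\delta>0$ and $R_{n+1}\le p$. Then $4^J\le2^{(n+1)J}\le p$. Let $Y$ be the union of the sets $Y_{k,v}$ for which $k\le J$ and $v\in V_k$ lies in a cube of $\mathcal Q_k$ that meets $Z_k(b)$. Since $2n-d=n+1$,
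\begin{equation}\label{eq:size}
|Y|\le C\log^2p\sum_{k=0}^JN_k(b)\,2^{-kd}\eta_k^{-n}\le C_0\,\kappa^n(\log^2p)\,R_{n+1}
\end{equation}
for a constant $C_0\ge3$ depending only on $n$.

We show that $Y$ certifies the sector. For $x=\bar x+t(u,1)\in\Omega$ with $t>0$, let $k\ge0$ be least with $\theta(x)>4^{-k-1}$. Then $k\le J$ and $u\in Z_k(b)$. This is trivial for $k=0$, and follows from \eqref{eq:margin} otherwise. Hence $Y\supseteq Y_{k,v}$ for some $v$ with $\|u-v\|\le\sqrt d\,\eta_k/2$. The function $(g-g_{Y_{k,v}})(\bar x,\cdot)$ is $2\kappa$-Lipschitz, so \eqref{eq:regular} yields
\[
g_Y(\bar x,x)-a^\top(x-\bar x)\ge t\big(\theta(x)-37\sqrt n\,\kappa\eta_k\big)>0 .
\]

Finally, put $\lambda:=p/(C_0\kappa^n\log^2p\cdot 2n)\le p$. By \eqref{eq:size}, a regular point can belong to $M_p(a)$ only if some sector has $\delta=0$ or $R_{n+1}>\lambda$. Proposition \ref{prop:tail} and Fubini's theorem give
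\[
\E\vol M_p(a)\le C/p+C\lambda^{-2/(n+1)}\le C\lambda^{-2/(n+1)}.\qedhere
\]
\end{proof}

For weakly convex mappings, Helly's theorem takes the place of Lemma \ref{lem:line}. The following is a local form of the classical reduction of convex semi-infinite programs \cite{Levin}.

\begin{Lemma}\label{lem:helly}
Let $F$ be $\kappa$-weakly convex with $\kappa>0$. Let $\bar x\in\Omega$, $a\in\R^n$, and let $Q\subseteq\Omega$ be nonempty, compact and convex.
\begin{enumerate}
\item If $\Lambda$ is affine, $g(\bar x,\cdot)\ge\Lambda$ on $Q$, and $z\in\R^n$, then some $Y\subseteq T$ with $|Y|\le n+1$ satisfies $g_Y(\bar x,x)\ge\Lambda(x)-\frac\kappa2\|x-z\|^2$ on $Q$.
\item If $g(\bar x,x)-a^\top(x-\bar x)\ge\gamma>0$ on $Q$, then $Q$ can be certified by at most $C(1+\sqrt{\kappa/\gamma}\,\diam Q)^n$ points.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $\varepsilon>0$, the compact convex sets
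\[
\{x\in Q\mid\varphi(x,y)-\varphi(\bar x,y)+\tfrac\kappa2\|x-z\|^2\le\Lambda(x)-\varepsilon\},\qquad y\in T,
\]
have empty intersection. By Helly's theorem, so do at most $n+1$ of them. Letting $\varepsilon\to0$ and taking a convergent subsequence in $T^{n+1}$ proves (i).

For (ii), cut $Q$ by a cubical grid into compact convex pieces of diameter at most $\sqrt{\gamma/\kappa}$. Apply (i) to each piece, with $z$ in the piece and $\Lambda(x)=a^\top(x-\bar x)+\gamma$. The loss is at most $\gamma/2$.
\end{proof}

\begin{Theorem}\label{thm:wc}
Let $F$ be $L$-weakly convex, let $a$ be uniformly distributed in $\sigma\B$ with $\sigma>0$, and put $\kappa:=\max\{1,LD/\sigma\}$. Then, for every $\bar x\in\Omega$ and $p\in\N$,
\[
\mathbb P\big(\bar x\in M_p(a)\big)\le C\kappa^np^{-2}.
\]
In particular, $\E\vol M_p(a)\le C\kappa^np^{-2}\vol\Omega$.
\end{Theorem}

\begin{proof}
Assume $D=\sigma=1$ and $L=\kappa$. We show that, if $\bar x$ is weakly minimal, a sector with $\delta>0$ can be certified by $C\kappa^{n/2}R_1$ points. The theorem then follows from Proposition \ref{prop:tail} with $\beta=1$ and $\lambda=cp\kappa^{-n/2}$.

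The sector is compact and convex, and $t=x_n-\bar x_n$ is an affine function of $x$. By \eqref{eq:margin},
\[
\Gamma(x):=g(\bar x,x)-a^\top(x-\bar x)\ge\delta t
\]
on the sector. We distinguish three ranges of $t$.

\emph{The range $t\le\delta/(n\kappa)$.} Apply Lemma \ref{lem:helly}(i) with $z=\bar x$ and $\Lambda(x)=a^\top(x-\bar x)+\delta t$. Since $\delta t-\frac\kappa2nt^2>0$ for $0<t\le\delta/(n\kappa)$, this range is certified by $n+1$ points.

\emph{The range $\delta/(n\kappa)\le t\le\delta$.} Use the slices $2^{-i-1}\delta\le t\le2^{-i}\delta$ with $0\le i\le\log_2(n\kappa)$. The $i$-th slice has diameter at most $C2^{-i}\delta$, and $\Gamma\ge2^{-i-1}\delta^2$ on it. By Lemma \ref{lem:helly}(ii), the number of points needed is at most
\[
C\sum_{0\le i\le\log_2(n\kappa)}\big(1+\sqrt{\kappa2^{-i}}\big)^n\le C\kappa^{n/2}.
\]

\emph{The range $t\ge\delta$.} Use the slices $2^{-j-1}\le t\le2^{-j}$ with $0\le j\le2J+1$. We subdivide them as in a branch and bound method. A cell of order $k$ in slice $j$ is obtained by restricting $u$ to a cube of $\mathcal Q_k$ and $t$ to one of $2^k$ equal closed subintervals. It is compact and convex, has diameter at most $C2^{-j-k}$, and is the union of $2^n$ possibly empty cells of order $k+1$.

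Call such a cell critical if it contains a point with $\theta(x)\le2^{-j}4^{-k}$. On a noncritical cell, $\Gamma\ge\frac124^{-j-k}$. So it is certified by $C\kappa^{n/2}$ points, by Lemma \ref{lem:helly}(ii). For a critical cell, \eqref{eq:margin} shows that its cube meets $Z_k(b)$ and that $2^{-j}4^{-k}>4^{-J-1}$. Thus $k\le J$ and $j<2(1+J-k)$. The total number of critical cells is at most
\[
\sum_{k=0}^J2(1+J-k)\,2^kN_k(b)=2R_1 .
\]
Start with the $2^d(2J+2)\le2R_1$ cells of order zero, and subdivide critical cells until none is left. This produces at most $(2+2^{n+1})R_1$ noncritical cells that cover the range. Since $R_1\ge1$, the three ranges together need at most $C\kappa^{n/2}R_1$ points.
\end{proof}

The averaged bounds have consequences for individual tilts.

\begin{Corollary}\label{cor:ae}
Let $F$ be Lipschitz or weakly convex. For almost every $a\in\R^n$, the following statements hold.
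\begin{enumerate}
\item $\vol M_p(a)=O(p^{-\alpha})$ for every $\alpha<2/(n+1)$ in the Lipschitz case, and for every $\alpha<2$ in the weakly convex case.
\item The sets $\wargmin\SP$, $\argmin^{\rm II}\SP$, $\argmin^{\rm I}\SP$, $\bigcup_p\wargmin_x\VP$ and $\bigcup_p\argmin_x\VP$ coincide up to null sets.
\item For almost every $x\in\Omega$ there is $\bar x\in\bigcup_p\argmin_x\VP$ with $F_a(\bar x)\preceq^\ell_KF_a(x)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For each $\sigma\in\N$ and each admissible rational $\alpha$, the sum $\sum_{j\ge1}2^{j\alpha}\vol M_{2^j}(a)$ has finite expectation, and is thus finite almost surely. Monotonicity in $p$ gives (i). Hence $\bigcap_pM_p(a)$ is null, and (ii) follows from Lemma \ref{lem:crit}(iii).

By (ii), we can take $\bar x=x$ in (iii) for almost every weakly minimal $x$. If $x$ is not weakly minimal, choose $x'$ with $F_a(x')\prec^\ell_KF_a(x)$. Since the graph of $F_a$ is compact, \cite[Theorem 3.9]{EQR} provides $x''\in\cl\bigcup_p\argmin_x\VP$ with $F_a(x'')\preceq^\ell_KF_a(x')$. So $F_a(x'')\prec^\ell_KF_a(x)$. By Lemma \ref{lem:crit}(i) and continuity of $g$, this persists for all feasible points near $x''$.
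\end{proof}

\begin{Remark}\label{rem:full}
The volume bounds give no information about a solution set that is itself null. A simple nondegeneracy condition excludes that case. Suppose that $y^0,\dots,y^n\in T$, that $\varphi(\cdot,y^0)$ has a unique minimizer $x^0\in\Int\Omega$, and that all $\varphi(\cdot,y^i)$ are $C^2$ near $x^0$. Suppose also that, at $x^0$, the first function has a positive definite Hessian and the other $n$ have linearly independent gradients. For small $a$ and $\lambda\in\R^n$, the function
\[
\varphi(x,y^0)-a^\top x+\sum_{i=1}^n\lambda_i\big(\varphi(x,y^i)-a^\top x\big)
\]
has a unique minimizer on $\Omega$. By the implicit function theorem, the map from $\lambda$ to this minimizer is a local diffeomorphism. For $\lambda\ge0$ the minimizer is weakly minimal, by Lemma \ref{lem:crit}(i). Thus $\wargmin\SP$ has interior points for all small $a$.
\end{Remark}

\section{Sharpness of the Results}\label{sec:sharp}

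All our examples have graphs of functions as their image sets. Let $U\subseteq\R^{m-1}$ be compact, and let $f:\Omega\times U\to\R$ be continuous and $M$-Lipschitz in $u$, with $M>0$. Put
\begin{equation}\label{eq:model}
F(x):=\{(u,f(x,u))\mid u\in U\},\qquad e:=(0,1).
\end{equation}
Choose any closed convex cone $K\subseteq\{(v,t)\mid t\ge M\|v\|\}$ with $e\in\Int K$. A simplicial cone is allowed, so a linear change of coordinates can make $K=\R^m_+$. For $u\in U$, the Lipschitz condition shows that $(u,s)\in F(x)+K$ exactly when $s\ge f(x,u)$. Hence $\varphi(x,(u,s))=f(x,u)-s$.

Consequently, $F$ inherits Lipschitz continuity and weak convexity from the functions $f(\cdot,u)$. In Lemma \ref{lem:crit} we may regard $Y$ as a subset of $U$, with
\[
g_Y(\bar x,x)=\max_{u\in Y}\big(f(x,u)-f(\bar x,u)\big).
\]

\begin{Theorem}\label{thm:lower}
Let $n\ge1$, $m=2n+1$ and $\Omega=5\B$. For every $\kappa\ge C$, there is a $\kappa$-Lipschitz problem such that, for all $a\in\B$ and all $p\in\N$,
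\[
\vol\big(\wargmin\SP\setminus\wargmin_x\VP\big)\ge c\min\big\{1,(\kappa^n/p)^{2/(n+1)}\big\}.
\]
There is also a $\kappa$-weakly convex problem for which the same volume is at least $c\min\{1,\kappa^n/p^2\}$ for all $a\in\B$ and all $p\in\N$.
\end{Theorem}

\begin{proof}
Take $\nu=1$ in the first case and $\nu=2$ in the second. Write $\Omega_r:=\{x\in\Omega\mid\|x\|\ge r\}$. Fix smooth functions $\chi,\zeta:\R^n\to[0,1]$ such that $\chi=1$ on $\B$, $\chi=0$ on $\Omega_2$, $\zeta=0$ on $3\B$, and $\zeta=1$ on $\Omega_4$. Fix a smooth compactly supported function $H:\R^{2n}\to\R$ with
\[
H(w,z)=(\tfrac12+w_1)\|z-w\|\qquad\text{on }\B\times\Omega_3.
\]
Let $U$ consist of $\B\times\Omega$ and $2n$ further isolated points. To the isolated points we assign the auxiliary functions
\begin{equation}\label{eq:aux}
\pm\sqrt n\,x_i-13\sqrt n\,\zeta(x),\qquad i=1,\dots,n .
\end{equation}
For $u=(w,z)\in\B\times\Omega$ and a parameter $A\ge1$, put
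\begin{align*}
f(x,u):={}&\chi(x)\big[A\|x-w\|^\nu-\nabla_wH(u)^\top(x-w)\big]\\
&+(1-\chi(x))\big[H(u)+\nabla_zH(u)^\top(x-z)-A\|x-z\|^\nu\big].
\end{align*}
The function $f$ is Lipschitz in $u$, uniformly in $x$. In $x$, it is $CA$-Lipschitz if $\nu=1$, and has Hessian bounded by $CA$ if $\nu=2$. We take $A=c\kappa$, so that \eqref{eq:model} belongs to the required class.

Let $\bar x\in\B$ and $x\in\Omega_3$. Then $f(x,u)-f(\bar x,u)$ equals
\[
H(u)+\nabla H(u)^\top\big((\bar x,x)-u\big)-A\|\bar x-w\|^\nu-A\|x-z\|^\nu .
\]
Both distances are at most $10$. If $\kappa\ge C$, Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
f(x,u)-f(\bar x,u)\le H(\bar x,x)-\tfrac A2\|x-z\|^\nu ,
\end{equation}
with equality for $u=(\bar x,x)$.

Fix $a\in\B$ and $0<\delta\le\frac14$. The slab
\[
S:=\{\bar x\in\B\mid\|a\|\le\tfrac12+\bar x_1\le\|a\|+\delta\}
\]
has volume at least $c\delta$. Let $\bar x\in S$. On $3\B$, the functions \eqref{eq:aux} give $g(\bar x,x)\ge\|x-\bar x\|$. On $\Omega_3$, we have $g(\bar x,x)\ge H(\bar x,x)\ge\|a\|\,\|x-\bar x\|$. So $\bar x$ is weakly minimal.

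Suppose that $\bar x\in\wargmin_x\VP$, and take $Y$ from Lemma \ref{lem:crit}(ii). Let $V$ be the set of those $x\in\Omega_4$ for which the angle between $x-\bar x$ and $a$ is at most $\sqrt\delta$. If $a=0$, use any fixed direction. Each ray from $\bar x$ meets $\Omega_4$ in a segment of length at least one, at distance at least three from $\bar x$. Hence $\vol V\ge c\delta^{(n-1)/2}$. On $V$,
\[
H(\bar x,x)-a^\top(x-\bar x)\le6\big(\delta+1-\cos\sqrt\delta\big)\le9\delta .
\]
For $x\in V$, the increments of the functions \eqref{eq:aux} are at most $-7<a^\top(x-\bar x)$. By \eqref{eq:taylor}, a point $u=(w,z)$ can satisfy $f(x,u)-f(\bar x,u)\ge a^\top(x-\bar x)$ only if $\|x-z\|^\nu\le18\delta/A$. Thus $V$ is covered by $p$ balls of radius $(18\delta/A)^{1/\nu}$, and
\[
p\ge c\,\delta^{(n-1)/2}(\kappa/\delta)^{n/\nu}=
\begin{cases}c\,\kappa^n\delta^{-(n+1)/2}&\text{if }\nu=1,\\ c\,\kappa^{n/2}\delta^{-1/2}&\text{if }\nu=2.\end{cases}
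\]
This is false when $\delta$ is a sufficiently small constant times the minimum in the statement. For that $\delta$, the whole slab $S$ is missed.
\end{proof}

Three examples explain the form of Corollary \ref{cor:ae}. The first shows that the tilt is needed.

\begin{Example}
Use the preceding construction with $\nu=2$, $H=0$ and $a=0$. Every $\bar x\in\B$ is weakly minimal. By \eqref{eq:taylor}, each $u\in U$ has a nonnegative increment at no more than one point of $\Omega_4$. So every subproblem misses the whole ball $\B$, although $f$ is smooth.
\end{Example}

The second shows that Lipschitz continuity cannot be replaced by H\"older continuity of any smaller exponent.

\begin{Example}
Let $0<\alpha<1$. Choose a $1$-periodic, $\alpha$-H\"older function $\omega$ that is locally constant outside a closed null set and satisfies $|\omega(s)-\sin2\pi s|\le\frac14$. To obtain it, interpolate the sine on a fine grid by affine copies of the Cantor function of a self-similar Cantor set of dimension $\alpha$. Let $\Omega=[0,\frac12]$ and $U=\{0,1,\frac12,\frac13,\dots\}$. Put $f(x,0):=0$ and
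\[
f\Big(x,\frac1{4k+j+1}\Big):=2^{-k}\omega\big(2^kx+j/4\big),\qquad k\ge0,\quad j\in\{0,1,2,3\}.
\]
The values decay exponentially and the gaps of $U$ only polynomially, so $f$ is Lipschitz in $u$. The mapping \eqref{eq:model} is $\alpha$-H\"older for the Hausdorff distance.

For $x\ne\bar x$, choose $k$ with $\frac14<2^k|x-\bar x|\le\frac12$. The points of the unit circle with angles $2\pi2^k\bar x$ and $2\pi2^kx$ are at distance at least $\sqrt2$. So one of the functions $\pm\sin,\pm\cos$ increases by at least one from the first angle to the second. It follows that $g(\bar x,x)\ge2^{-k-1}\ge|x-\bar x|$. Hence $\wargmin\SP=\Omega$ for $|a|\le1$.

At almost every $\bar x$, however, each $f(\cdot,u)$ is locally constant. Then $g_Y(\bar x,\cdot)$ vanishes near $\bar x$ for every finite $Y$. By Lemma \ref{lem:crit}(ii), the set $\bigcup_p\wargmin_x\VP$ is null whenever $0<|a|\le1$.
\end{Example}

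The last example shows that even arbitrary $C^2$-small perturbations of $f$ cannot in general remove the exceptional set. The density theorem \cite[Theorem 4.2]{EQR} thus has no counterpart in this topology.

\begin{Example}
Let $\Omega=5\B$, $\|x^0\|=\frac92$ and $a=0$. Let $U$ consist of $\Omega$ and $2n$ isolated points that carry the functions \eqref{eq:aux}. For $z\in\Omega$ put
\[
f_0(x,z):=-\chi(x)x_1+(1-\chi(x))\big(\|x-x^0\|^2-2\|x-z\|^2\big).
\]
Choose $M$ large enough for all $f$ in a $C^2$-neighborhood of $f_0$. We claim that (wFDVP) fails for every $f$ sufficiently close to $f_0$ in $C^2$.

For $\bar x\in\B$ and $x\in\Omega_3$,
\[
f_0(x,z)-f_0(\bar x,z)=\bar x_1+\|x-x^0\|^2-2\|x-z\|^2 .
\]
The Hessian in $x$ and the Hessian in $z$ are negative definite, and they remain so for $f$. The function $\widetilde H(\bar x,x):=\max_{z\in\Omega}(f(x,z)-f(\bar x,z))$ is uniformly close to $\bar x_1+\|x-x^0\|^2$. By the intermediate value theorem, some $\bar x\in\B$ satisfies $\min_{\Omega_3}\widetilde H(\bar x,\cdot)=0$. The minimum is attained at a point $x^*$ close to $x^0$, so $x^*\in\Int\Omega_4$. On $3\B$, the perturbed auxiliary functions still give $g(\bar x,x)\ge\frac12\|x-\bar x\|$. Hence $\bar x$ is weakly minimal.

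The maximizer $z^*$ in $\widetilde H(\bar x,x^*)$ is unique, so Danskin's theorem gives $\nabla_xf(x^*,z^*)=0$. By strict concavity, $f(x,z^*)-f(\bar x,z^*)<0$ for all $x\ne x^*$ near $x^*$. Every other element of $U$ has a negative increment at $x^*$ itself. For each finite $Y$, the function $g_Y(\bar x,\cdot)$ is therefore negative somewhere near $x^*$. By Lemma \ref{lem:crit}(ii), no subproblem yields $\bar x$.
\end{Example}

\section{Conclusions}\label{sec:con}

The question of how large the class of exactly vectorizable problems is has a two-part answer. Recovering every solution is not a generic property of smooth problems. Recovering almost every solution, weakly minimal or minimal, is possible for every Lipschitz problem after almost every linear tilt. The worst-case mean loss decays with exponent $2/(n+1)$ for Lipschitz problems and with exponent $2$ for weakly convex ones.

We have not determined whether the logarithm in Theorem \ref{thm:lip} is necessary, nor the best dependence of the constants on $n$. Solution sets of lower dimension, which can occur outside the situation of Remark \ref{rem:full}, would require a different measure of the loss.

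\begin{thebibliography}{99}
\small
\bibitem{AK} L.~Ambrosio and B.~Kirchheim, \emph{Rectifiable sets in metric and Banach spaces}, Math. Ann., 318 (2000).
\bibitem{AFM} S.~Arya, G.~D. da Fonseca, and D.~M. Mount, \emph{Polytope approximation and the Mahler volume}, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2012.
\bibitem{AS} J.~Azzam and R.~Schul, \emph{A quantitative metric differentiation theorem}, Proc. Amer. Math. Soc., 142 (2014); arXiv:1111.2561.
\bibitem{BL} I.~B\'ar\'any and D.~G. Larman, \emph{Convex bodies, economic cap coverings, random polytopes}, Mathematika, 35 (1988).
\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, \emph{Generic minimizing behavior in semi-algebraic optimization}, SIAM J. Optim., 26 (2016); arXiv:1504.07694.
\bibitem{EGQR} G.~Eichfelder, T.~Gerlach, E.~Quintana, and S.~Rockt\"aschel, \emph{On two vectorization schemes for set-valued optimization}, Optimization Online, January 2025.
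\bibitem{EQ} G.~Eichfelder and E.~Quintana, \emph{Set-based robust optimization of uncertain multiobjective problems via epigraphical reformulations}, arXiv:2212.14018.
\bibitem{EQR} G.~Eichfelder, E.~Quintana, and S.~Rockt\"aschel, \emph{A vectorization scheme for nonconvex set optimization problems}, SIAM J. Optim., 32 (2022); arXiv:2107.12274.
\bibitem{ER} G.~Eichfelder and S.~Rockt\"aschel, \emph{Solving set-valued optimization problems using a multiobjective approach}, Optimization, 72 (2023).
\bibitem{Garsia} A.~M. Garsia, \emph{Martingale Inequalities}, W.~A. Benjamin, 1973.
\bibitem{Jahn} J.~Jahn, \emph{Vectorization in set optimization}, J. Optim. Theory Appl., 167 (2015).
\bibitem{KTZ} A.~A. Khan, C.~Tammer, and C.~Z\u{a}linescu, \emph{Set-valued Optimization}, Springer, 2015.
\bibitem{Levin} V.~L. Levin, \emph{Application of E.~Helly's theorem to convex programming, problems of best approximation and related questions}, Math. USSR-Sb., 8 (1969).
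\bibitem{ST} D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM, 51 (2004).
\end{thebibliography}
\end{document}
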